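# Optimal Approximation Rates for Neural Networks with Nonnegative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many weights a neural network needs to approximate a monotone Lipschitz function on $[0,1]^d$ when monotonicity is built into the network, i.e. when its weights are nonnegative and its activations are nondecreasing and piecewise linear. Existing constructions use at least order $\varepsilon^{-d}$ weights for error $\varepsilon$, whereas order $\varepsilon^{-d/2}$ suffices without the sign constraint. We show that for every $d\ge3$ the optimal number is $\Theta(\varepsilon^{-d^2/(2d-1)})$, in every $L^q$ norm. For $d=2$ the same holds up to a factor $\log^2(1/\varepsilon)$. Thus the constraint has a polynomial cost in each of these dimensions, and no amount of depth removes it. The lower bound holds even when the architecture and the activations are adapted to the target. For $d\ge 3$, the upper bound is attained by one architecture for all targets.

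## I. Introduction

Many learning problems come with the requirement that a prediction must not decrease when an input increases. A standard way to enforce this is to use nonnegative weights and nondecreasing activations [1], [3]–[6]. The resulting *monotone network* meets the requirement for every admissible choice of parameters, so nothing has to be verified after training. Such networks can approximate every continuous monotone function on a cube. However, universality does not say how large they must be.

For unconstrained networks, the question of size is settled. A Rectified Linear Unit (ReLU) network with $W$ weights can approximate any Lipschitz function on $[0,1]^d$ with error $O(W^{-2/d})$, and this is optimal [7]. The exponent is twice that of interpolation on a grid. The gain comes from *bit extraction*: one weight stores many function values, and a deep subnetwork decodes them. The usual decoder is built from subtractions and rapidly oscillating signals, and a monotone network has neither. It is therefore unclear whether any of the gain survives.

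We determine how much of it does. Our setting is the following:

*(i)* the target is nondecreasing and 1-Lipschitz in each coordinate;

*(ii)* the network has nonnegative weights, and scalar, nondecreasing activations with boundedly many affine pieces; and

*(iii)* the depth, the wiring and the magnitudes of the parameters are unrestricted.

Under these conditions, the optimal error with $W$ weights has exponent

$$\gamma\triangleq\frac{2d-1}{d^2}=\frac2d-\frac1{d^2}.$$

Both bounds come from the order structure of the cube. Along an increasing line, a neuron changes its affine piece only boundedly often. Hence, if the cube is cut into $T^d$ tiles, a neuron is nonlinear on only an $O(1/T)$ fraction of them. Conversely, one decoder can serve any set of *pairwise incomparable* tiles, and $O(T)$ such sets cover the cube. A monotone network therefore pays for order $T$ decoders, where an unconstrained network pays for a constant number.

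Our contributions are as follows.

*I.* A lower bound $\Omega(W^{-\gamma})$ on the $L^1$ error for every $d\ge2$ (Theorem 2).

*II.* A matching upper bound $O(W^{-\gamma})$ on the uniform error for $d\ge3$ (Theorem 2), and the same bound up to a logarithmic factor for $d=2$ (Theorem 3).

*III.* A trade-off between depth and error for $d\ge3$, which shows that depth stops helping at order $W^{1-1/d}$ (Corollary 3).

### A. Related Work

The closest work is that of Mikulincer and Reichman [4]. They approximate monotone Lipschitz functions by monotone threshold networks of constant depth with $O(\varepsilon^{-d})$ neurons. They also separate monotone from unconstrained networks as the dimension grows. That separation does not address the rate in a fixed dimension. Other universality results cover min–max networks [2], networks whose depth grows with $d$ [3], and unbounded activations [5], [6]. *To our knowledge, for the networks considered here, no upper bound with an exponent larger than $1/d$ and no lower bound with an exponent smaller than $2/d$ was known for $d\ge2$.*

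A second body of work concerns unconstrained networks. Bit extraction was introduced in [10] and applied to approximation in [7]–[9]. We use the two-scale scheme of [7], in which the fine structure of a coarse tile is stored in a constant number of weights. The corresponding lower bounds count sign patterns [11]–[13], and were extended to $L^q$ norms in [9], [14]. These counts do not see the signs of the weights. In fact, monotone networks still have quadratic VC dimension (Remark 2), so that quantity cannot give our lower bound.

Lower bounds are also known for monotone ReLU, maxout and input-convex networks [15], [16]. Those networks compute only convex functions, and the results concern particular targets rather than approximation rates.

Finally, two devices in our construction have precedents in discrete settings. Replacing negation by a monotone signal that is correct on an antichain is the idea behind Berkowitz's treatment of slice functions [17]. Separating comparable points by a dyadic midpoint is familiar from transitive-closure spanners [18].

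## II. Preliminaries

### A. Notation

We write $[m]\triangleq\{0,\dots,m-1\}$, $\mathbf 1$ for the all-ones vector, and $\mathbb I[\cdot]$ for an indicator. Vectors are ordered coordinate-wise, and $x$ *dominates* $a$ if $x\ge a$. A function is *monotone* if it is nondecreasing for this order. Logarithms are to base 2. Constants, including those in $O(\cdot)$, depend only on the dimension $d$ and on the number of pieces $p$ defined below.

### B. Monotone Networks

**Definition 1 (Monotone Network).** An **architecture** is a directed acyclic graph with $d$ input nodes and one output node. The other nodes are **neurons**, and each has an outgoing edge. Given weights and biases, neuron $j$ outputs

$$z_j=\sigma_j\Big(b_j+\sum_{i\to j}w_{ji}z_i\Big).$$

The argument of $\sigma_j$ is its **preactivation**. The output node forms a weighted sum plus a bias. The network is **monotone** if all weights are nonnegative and all $\sigma_j:\mathbb R\to\mathbb R$ are nondecreasing. Biases are arbitrary. The **size** is the number of edges, and the **depth** is the length of a longest path.

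By induction along the graph, every preactivation of a monotone network is a monotone function of the input, and so is the output.

**Definition 2 (The Class $\mathcal N_p(W)$).** An activation has **at most $p$ pieces** if $\mathbb R$ splits into at most $p$ intervals on each of which it is affine. Continuity is not required. We denote by $\mathcal N_p(W)$ the set of functions computed by monotone networks of size at most $W$ with such activations.

Our constructions use only the activation

$$\sigma(z)\triangleq\min\{1,\max\{0,z\}\},$$

which has three pieces. A monotone network with this activation is called a **clip network**.

We need one external result, Warren's bound, in a form that follows from [12, Corollary 2.1].

**Theorem 1 (Sign Vectors of Polynomials [12], [13]).** *Any $m\ge1$ polynomials in $P\ge1$ real variables, of degree at most $D\ge1$, realize at most $(8eDm)^P$ sign vectors in $\{-,0,+\}^m$.*

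### C. Upper Sets of a Grid

A set $U\subseteq[B]^e$ is an **upper set** if it contains every point of $[B]^e$ that dominates one of its points. Both of our bounds use the following description of such sets, which is proved in the Appendix.

**Lemma 1 (Boundary Walk).** *Let $e,B\ge1$, and let $U\subseteq[B]^e$ be an upper set. There is a sequence of exactly $2eB^{e-1}+2B$ points of $U\cup\{B\mathbf 1\}$ such that:*

*i) it starts and ends at $B\mathbf 1$;*

*ii) consecutive points differ by at most 2 in each coordinate; and*

*iii) it contains every minimal element of $U$.*

In particular, a point of $[B]^e$ lies in $U$ if and only if it dominates a point of the walk. So the walk determines $U$, and each step of the walk has at most $5^e$ possibilities. This recovers a known count (see e.g. [19]).

**Corollary 1.** *For $d\ge2$, the grid $[B]^d$ has at most $2^{O(B^{d-1})}$ upper sets.*

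## III. Problem Formulation: The Cost of Built-In Monotonicity

**Definition 3 (Target Class).** Let $\mathcal M_d$ be the set of functions $f:[0,1]^d\to\mathbb R$ with

$$0\le f(y)-f(x)\le\lVert y-x\rVert_1\qquad\text{whenever }x\le y.$$

**Problem 1 (Monotone Approximation Rate).** *Fix $d\ge2$, $p\ge3$ and $1\le q\le\infty$. Find the order, as $W\to\infty$, of*

$$E_q(W)\triangleq\sup_{f\in\mathcal M_d}\ \inf_{g\in\mathcal N_p(W)}\ \lVert f-g\rVert_{L^q([0,1]^d)}.$$

The infimum lets the architecture and the activations depend on $f$. A lower bound for Problem 1 therefore also applies to architecture search and to trainable activations. Since $E_1\le E_q\le E_\infty$, it suffices to prove a lower bound in $L^1$ and an upper bound in $L^\infty$.

## IV. Optimal Rates for Monotone Networks

The following theorem solves Problem 1 for $d\ge3$.

**Theorem 2 (Optimal Rate).** *Let $\gamma=(2d-1)/d^2$.*

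*i) For $d\ge2$ and $p\ge1$ there is $c>0$ such that, for every $W\ge1$, some $f\in\mathcal M_d$ satisfies*

$$\lVert f-g\rVert_{L^1}\ge cW^{-\gamma}\qquad\text{for all }g\in\mathcal N_p(W).$$

*ii) For $d\ge3$ there is $C>0$ such that, for every $W\ge1$, one architecture of size at most $W$ has the following property. For every $f\in\mathcal M_d$, some clip network $g$ with this architecture satisfies*

$$\lVert f-g\rVert_{L^\infty}\le CW^{-\gamma}.$$

*Hence $E_q(W)=\Theta(W^{-\gamma})$ for all $d\ge3$, $p\ge3$ and $1\le q\le\infty$.*

**Remark 1.** We have $\sigma(z)=1+\min\{0,\max\{0,z\}-1\}$. Thus *ii)* also holds for monotone networks built from the ReLU and its reflection $\min\{0,z\}$, the activations used in [5], [6]. As in [7], edges may skip layers, and the construction needs weights of high precision.

Equivalently, error $\varepsilon$ costs $\Theta(\varepsilon^{-d^2/(2d-1)})$ weights. For $d=3$ this is $\varepsilon^{-9/5}$, compared with $\varepsilon^{-3}$ for grid interpolation and $\varepsilon^{-3/2}$ for unconstrained networks.

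Section IV-A outlines the proof. Sections IV-B and IV-C establish its two steps, and Section IV-D combines them.

### A. Proof Sketch of Theorem 2

Cut the cube into $T^d$ tiles, each containing $B^d$ points of a fine grid. Accuracy of order $1/(TB)$ amounts to specifying order $B^d$ bits in every tile.

Step 1) *"A monotone network realizes few patterns on a grid."* In most tiles only $O(W/T)$ neurons are nonlinear, and $O(WT^{d-1})$ bits record the states of all the others. Given this record, the parameters contribute roughly $W^2/T$ further bits. For $T\approx W^{1/d}$, both terms have order $W^{2-1/d}$. See Lemmas 2 and 3.

Step 2) *"Order $T$ decoders suffice to interpolate on the grid."* Tiles with the same index sum share a decoder of size $O(B^d)$, so the main cost is $O(T^d+TB^d)$. A decoder may return a wrong, large value above its tiles, and a monotone network cannot switch it off there. We instead cap it by the values of the target on separating hyperplanes, which are cheaper to compute. See Lemma 4.

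### B. Proof of Theorem 2, Step 1: Few Patterns on a Grid

Let $\ell(x)\triangleq\frac12\sum_ix_i$. For $n\ge1$ and $u\in[\frac14,\frac34]^d$, let

$$X_{n,u}\triangleq\{(k+u)/n:\ k\in[n]^d\}.$$

The **pattern** of $g$ on $X_{n,u}$ has entry $+1$ where $g>\ell$ and entry $-1$ elsewhere. Let $\Pi(W,n,u)$ be the number of patterns realized by $\mathcal N_p(W)$.

**Lemma 2.** *Let $d\ge2$, and let $T$ divide $n$. Then for every $u\in[\frac14,\frac34]^d$,*

$$\log\Pi(W,n,u)\le\frac{n^d}4+O\Big(WT^{d-1}+\frac{W^2}T+W\log(2nW)\Big).\tag{1}$$

*Proof.* A network of size at most $W$ has at most $W$ neurons. Its *type* consists of its architecture, the number of intervals of each activation, and the information of which endpoints these intervals contain. There are $2^{O(W\log(2W))}$ types.

Number the intervals of each activation from left to right. The *state* $\mathrm{st}_j(x)$ is the number of the interval that contains the preactivation of neuron $j$ at input $x$. It is a monotone function of $x$.

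The *skeleton* of the network is the list of all states at the points $k/T$, $k\in[T+1]^d$. For each neuron, this list is determined by the $p-1$ upper sets $\{k:\mathrm{st}_j(k/T)>i\}$, $1\le i<p$. By Corollary 1, each type has $2^{O(WT^{d-1})}$ skeletons.

Consider the tiles $(k+[0,1]^d)/T$, $k\in[T]^d$. Call neuron $j$ *live* in tile $k$ if

$$\mathrm{st}_j(k/T)<\mathrm{st}_j((k+\mathbf 1)/T).$$

Otherwise its state is constant on the tile, and the skeleton gives that state. The tiles split into at most $dT^{d-1}$ chains of the form $k,k+\mathbf 1,k+2\cdot\mathbf 1,\dots$, and a neuron is live in at most $p-1$ tiles of each chain. So there are at most $pdWT^{d-1}$ live neuron–tile pairs.

Call a tile *heavy* if it has more than $K\triangleq4pdW/T$ live neurons, and *light* otherwise. At most $T^d/4$ tiles are heavy. Each tile contains $(n/T)^d$ points of $X_{n,u}$, so the heavy tiles contain at most $n^d/4$ of them.

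Now fix a type and a skeleton. This also fixes the heavy tiles, on which there are at most $2^{n^d/4}$ patterns. It remains to count the patterns on the light tiles.

Let $\theta\in\mathbb R^P$, where $P=O(W)$, list the weights and biases, together with the slopes, intercepts and breakpoints of all activations. Let $x\in X_{n,u}$ lie in a light tile. The vector of states at $x$ belongs to a set of at most $p^K$ candidates, and this set does not depend on $\theta$.

For a candidate $\alpha$, evaluate the network at $x$ with each activation replaced by the affine piece that $\alpha$ prescribes. The resulting preactivations and output are polynomials in $\theta$ of degree at most $2W+1$. Record the difference between each preactivation and each breakpoint of its neuron, and the difference between the output and $\ell(x)$. Over all $x$ and $\alpha$, this gives

$$m\le n^dp^K(pW+1)$$

polynomials.

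By induction along the graph, $\alpha$ is the true vector of states at $x$ exactly when each of these preactivations lies in the interval that $\alpha$ prescribes. Hence the signs of the recorded polynomials identify the true candidate at each $x$, and then the entry of the pattern at $x$. By Theorem 1, the logarithm of the number of patterns on the light tiles is at most

$$P\log\big(8e(2W+1)m\big)=O\big(W^2/T+W\log(2nW)\big).$$

Multiplying the four counts (types, skeletons, heavy tiles and light tiles) gives (1). ∎

Conversely, a standard packing argument shows that accurate approximation requires many patterns.

**Lemma 3.** *Let $c_0\triangleq2^{-d}/320$. Suppose that every $f\in\mathcal M_d$ is within $c_0/n$ in $L^1$ of some element of $\mathcal N_p(W)$. Then for some $u\in[\frac14,\frac34]^d$,*

$$\log\Pi(W,n,u)\ge n^d/2-1.$$

*Proof.* For $\omega\in\{-1,1\}^{[n]^d}$, define $f_\omega$ on the cell $C_k=(k+[0,1]^d)/n$ by

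$$f_\omega(x)\triangleq\ell(x)+\tfrac14\,\omega_k\operatorname{dist}_\infty(x,\partial C_k).$$

This function is continuous, and its difference quotients in each coordinate lie in $[\frac14,\frac34]$. So $f_\omega\in\mathcal M_d$. Let $g_\omega\in\mathcal N_p(W)$ be within $c_0/n$ of it.

Let $D(\omega,u)$ be the number of entries in which the pattern of $g_\omega$ on $X_{n,u}$ differs from $\omega$. At each such point, $|f_\omega-g_\omega|\ge1/(16n)$. For $u$ uniform on $[\frac14,\frac34]^d$, it follows that

$$\frac{c_0}n\ge\lVert f_\omega-g_\omega\rVert_{L^1}\ge\frac{2^{-d}n^{-d}}{16n}\,\mathbb E_uD(\omega,u).$$

Thus $\mathbb E_uD(\omega,u)\le n^d/20$ for every $\omega$. So there is one $u$ for which the average of $D(\omega,u)$ over $\omega$ is at most $n^d/20$.

For this $u$, at least half of all $\omega$ have $D(\omega,u)\le n^d/10$. A Hamming ball of that radius has at most $2^{n^d/2}$ elements, because the binary entropy of $1/10$ is less than $1/2$. Hence there are at least $2^{n^d/2-1}$ patterns. ∎

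### C. Proof of Theorem 2, Step 2: Interpolation with Shared Decoders

#### 1) Preliminaries

**Definition 4 (Grid Function).** A **grid function** is a map $F:[M]^d\to\mathbb Z$ with $F(0)=0$ whose value increases by 0 or 1 whenever one coordinate increases by 1. In particular, $F$ is monotone and $0\le F\le dM$.

We will build clip networks that compute grid functions exactly on $[M]^d$. Three elementary operations are available on these inputs.

*Linear nodes.* Let $z$ be a nonnegative combination of earlier nodes plus a bias. Since there are finitely many inputs, $|z|\le D$ for some $D>0$, and then $z=2D\,\sigma\big((z+D)/(2D)\big)-D$. So one neuron can carry $z$. The rescaling is absorbed by the nodes that use it.

*Dominance tests.* For $y\in\mathbb Z^d$,

$$\mathbb I[y\ge0]=\sigma\Big(\sum_{i=1}^d\sigma(y_i+1)-(d-1)\Big).\tag{2}$$

*Tables.* Let $A\subset\mathbb Z^d$ be a finite, nonempty set of **anchors**. Let $(v_a)_{a\in A}$ be real numbers of any sign, and let $v_*=\min_av_a$. If $x$ dominates exactly one anchor $a$, then

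$$v_a=v_*+\sum_{a'\in A}(v_{a'}-v_*)\,\mathbb I[x\ge a'].\tag{3}$$

The right side has nonnegative weights and uses $O(|A|)$ edges.

#### 2) An Architecture for All Grid Functions

**Lemma 4.** *Let $d\ge3$, let $T\ge2$ be a power of two, let $1\le B\le\lceil T^{1-1/d}\rceil$ be an integer, and let $M=TB$. There is an architecture of size $O(T^d)$ and depth $O(B^d+\log T)$ such that every grid function agrees on $[M]^d$ with some clip network having this architecture.*

The proof is given in Section IV-C3. We first record its consequence for approximation. No separate construction is needed between grid points, because monotonicity controls the network there.

**Corollary 2.** *With the architecture of Lemma 4, clip networks approximate every $f\in\mathcal M_d$ uniformly to within $(d+1)/(M-1)$.*

*Proof.* Put $\tilde f(y)\triangleq(M-1)\big(f(y/(M-1))-f(0)\big)$ on $[0,M-1]^d$. Then $F\triangleq\lfloor\tilde f\rfloor$ is a grid function on $[M]^d$. Let $G$ be a clip network that agrees with it there.

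Every $y\in[0,M-1]^d$ satisfies $k\le y\le k+\mathbf 1$ for some $k\in[M-1]^d$. Both $G$ and $\tilde f$ are monotone, and $F(k+\mathbf 1)\le F(k)+d$. So both $G(y)$ and $\tilde f(y)$ lie in $[F(k),F(k)+d+1]$. Take $g(x)=f(0)+G((M-1)x)/(M-1)$. ∎

#### 3) Proof of Lemma 4

The following lemma provides the shared decoder. It replays a list of points that is selected by the anchor below the input.

**Lemma 5 (Shared Decoder).** *Let $A$ be a set of anchors, and let $J,K,R\ge1$ be integers. For each $a\in A$, let $q^a_1,\dots,q^a_{JK}\in\mathbb Z^d$ satisfy $\lVert q^a_{i+1}-q^a_i\rVert_\infty\le R$. Divide the indices into $J$ consecutive blocks of length $K$.*

*Then there is a clip network of size $O(|A|+JK\log(2R))$ and depth $O(JK\log(2R))$, with neurons $z_1,\dots,z_J$, that has the following property. If $x\in[M]^d$ dominates exactly one anchor $a$, then*

$$z_j(x)=\mathbb I\big[x\ge q_i^a\text{ for some }i\text{ in block }j\big].$$

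*The architecture depends only on $d$, $|A|$, $J$, $K$ and $R$.*

*Proof.* Each coordinate of $q^a_i-q^a_{i+1}+R\mathbf 1$ lies in $\{0,\dots,2R\}$. Write each with $\lceil\log(2R+1)\rceil$ binary digits, and concatenate them into a string $\beta_1,\dots,\beta_\nu$, where $\nu=O(JK\log(2R))$. Put $\bar\beta_l\triangleq1-\beta_l$ and

$$r_l\triangleq\sum_{h\ge l}2^{\nu-h}\beta_h,\qquad\bar r_l\triangleq\sum_{h\ge l}2^{\nu-h}\bar\beta_h.$$

The numbers $r_1$ and $\bar r_1$ and the coordinates of $-q_1^a$ depend only on $a$. We obtain them from $d+2$ tables of the form (3).

The digits are then recovered from the identities

$$\begin{aligned}\beta_l&=\sigma(r_l-2^{\nu-l}+1),&r_{l+1}&=r_l+2^{\nu-l}\bar\beta_l-2^{\nu-l},\\ \bar\beta_l&=\sigma(\bar r_l-2^{\nu-l}+1),\qquad&\bar r_{l+1}&=\bar r_l+2^{\nu-l}\beta_l-2^{\nu-l}.\end{aligned}$$

All weights here are nonnegative, since subtracting a digit has been replaced by adding its complement. Each digit costs $O(1)$ edges.

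Next, let $y_i\triangleq x-q_i^a$. The vector $y_1$ is the sum of $x$ and the tabulated $-q_1^a$. Each coordinate of $y_{i+1}$ is that of $y_i$, plus a nonnegative combination of $\lceil\log(2R+1)\rceil$ digits, minus $R$. Finally, use (2) and set

$$z_j\triangleq\sigma\Big(\sum_{i\text{ in block }j}\mathbb I[y_i\ge0]\Big).$$

The size and depth bounds follow by counting these operations. ∎

**Remark 2.** Take $|A|K$ consecutive integer points on a line $x_1+x_2=\text{const}$ in the plane. Group them into segments of $K$ points, and anchor each segment at the lower corner of its bounding box. Use one block, which lists a point $x$ of the segment if $x$ is to be labeled 1, and $x+\mathbf 1$ otherwise. Lemma 5, with $R=2$, then realizes every labeling with $O(|A|+K)$ edges. So monotone networks have VC dimension $\Omega(W^2)$, and Lemma 2 depends on the sample being a full grid.

*Proof (Lemma 4).* We first define families of boxes. We then construct the level sets of $F$ recursively on these families, and finally count edges.

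*Boxes.* A *shape* is a vector $\lambda\in\{1,2,4,\dots,T\}^d$. A box of shape $\lambda$ is a set

$$Q=\{x\in\mathbb Z^d:\ Bk_i\le x_i<B(k_i+\lambda_i)\text{ for all }i\},$$

where $k\in[T]^d$ and $\lambda_i$ divides $k_i$ for all $i$. Its anchor is $a(Q)\triangleq Bk$, and its *height* is $\sum_ik_i$. Let $\mathcal F(\lambda,s)$ be the family of boxes of shape $\lambda$ and height $s$.

If $Q\ne Q'$ belong to the same family, then $k'_i>k_i$ for some $i$, and hence $k_i'\ge k_i+\lambda_i$. Therefore

$$\text{a point of }Q\text{ dominates }a(Q)\text{ and no other anchor of its family.}\tag{4}$$

Call $(Z,\lambda,s)$ *admissible* if $\mathcal F(\lambda,s)$ is nonempty, $Z\subseteq\{1,\dots,d\}$, and $\lambda_i\ge2$ for all $i\in Z$. The coordinates in $Z$ are *frozen*, and the others are *free*. For $x\in Q$, let $x^{Z,Q}$ be the point obtained by replacing each frozen coordinate $x_i$ with the midpoint $B(k_i+\lambda_i/2)$.

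For every admissible triple and every $t\in\{1,\dots,dM\}$, we construct a neuron $G_t(Z,\lambda,s)$ such that

$$G_t(Z,\lambda,s)(x)=\mathbb I\big[F(x^{Z,Q})\ge t\big]\qquad\text{for }x\in Q\in\mathcal F(\lambda,s).\tag{5}$$

At other inputs we use only that its value lies in $[0,1]$. The construction is by induction on $\sum_{i\notin Z}\log\lambda_i$.

*Base case.* Suppose that $\lambda_i=1$ for all free $i$, and let $e=d-|Z|$. For $x\in Q$, the value $F(x^{Z,Q})$ is a monotone function $F_Q(v)$ of the vector $v\in[B]^e$ of free coordinates of $x-a(Q)$. Since $F$ is a grid function,

$$F_Q(v)=F_Q(0)+\sum_{j=1}^{dB}\mathbb I[v\in U_{Q,j}],\qquad U_{Q,j}\triangleq\{v:F_Q(v)\ge F_Q(0)+j\}.\tag{6}$$

By (4), a table supplies $F_Q(0)$. If $e=0$, the sum in (6) vanishes.

If $e\ge1$, concatenate the walks that Lemma 1 gives for $U_{Q,1},\dots,U_{Q,dB}$. They share their endpoints, so all steps have length at most 2. Translate the result by $a(Q)$ in the free coordinates, and put zeros in the frozen coordinates. Apply Lemma 5 to the anchors of $\mathcal F(\lambda,s)$, with

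$$J=dB,\qquad K=2eB^{e-1}+2B,\qquad R=2.$$

By (4) and Lemma 1, its outputs at $x\in Q$ are the indicators in (6).

In either case, one linear node $V$ computes $F(x^{Z,Q})$ on every box of the family. Then $G_t(Z,\lambda,s)\triangleq\sigma(V-t+1)$ satisfies (5).

*Inductive step.* Let $i$ be the first free coordinate with $\lambda_i\ge2$, and let $\lambda'$ be $\lambda$ with $\lambda_i$ halved. Each $Q\in\mathcal F(\lambda,s)$ splits into a lower half $Q^-\in\mathcal F(\lambda',s)$ and an upper half $Q^+\in\mathcal F(\lambda',s+\lambda_i/2)$. In the frozen coordinates, the halves have the same midpoints as $Q$. The induction hypothesis provides

$$G^-\triangleq G_t(Z,\lambda',s),\quad G^+\triangleq G_t(Z,\lambda',s+\lambda_i/2),\quad H\triangleq G_t(Z\cup\{i\},\lambda,s).$$

We also form one selector, which is shared by all $t$:

$$S\triangleq\sigma\Big(\sum_{Q\in\mathcal F(\lambda,s)}\mathbb I[x\ge a(Q^+)]\Big).$$

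Each $a(Q^+)$ dominates $a(Q)$, so (4) gives $S=\mathbb I[x\in Q^+]$ for $x\in Q$. Now set

$$G_t(Z,\lambda,s)\triangleq\sigma\big(\sigma(G^-+H-1)+\sigma(G^++S-1)\big).\tag{7}$$

To check (5), let $x\in Q$. Then $H=\mathbb I[F(x^{Z\cup\{i\},Q})\ge t]$, and there are two cases.

- Let $x\in Q^-$. Then $G^-$ has the required value. Freezing coordinate $i$ increases it, so $H\ge G^-$, and the first inner term of (7) equals $G^-$. The second term is zero because $S=0$.
- Let $x\in Q^+$. Then $G^+$ has the required value, and the second inner term equals $G^+$ because $S=1$. If $G^+=1$, then (7) equals 1. If $G^+=0$, then $H=0$, since freezing coordinate $i$ does not increase it. So the first term vanishes whatever the value of $G^-$, and (7) equals 0.

This completes the induction. The only box of shape $T\mathbf 1$ is $[M]^d$, so the output

$$\sum_{t=1}^{dM}G_t(\emptyset,T\mathbf 1,0)$$

equals $F$ on $[M]^d$. Neurons that do not feed into the output are discarded. Only weights and biases depend on $F$.

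*Size and depth.* There are $\Lambda\triangleq(1+\log T)^d$ shapes, and hence $O(\Lambda T)$ admissible triples. The edges fall into four groups.

- Tables and selectors cost $O(1)$ for each pair of a set $Z$ and a box. There are at most $2^d\sum_\lambda T^d/\prod_i\lambda_i\le4^dT^d$ such pairs.
- Decoders with $Z=\emptyset$ occur only for $\lambda=\mathbf 1$. There are $O(T)$ of them, and each costs $O(B^d)$ apart from its tables.
- Each other decoder costs $O(B^{d-1}+B^2)=O(B^{d-1})$ apart from its tables, since $d\ge3$.
- Each neuron $G_t(Z,\lambda,s)$ costs $O(1)$ further edges.

The size is therefore

$$O\big(T^d+TB^d+\Lambda TB^{d-1}+\Lambda T^2B\big).$$

Since $B\le2T^{1-1/d}$, the second term is $O(T^d)$, the third is $O(\Lambda T^{d-1+1/d})$, and the fourth is $O(\Lambda T^{3-1/d})$. All of these are $O(T^d)$ for $d\ge3$. Finally, each decoder has depth $O(B^d)$, and the induction adds depth $O(\log T)$. ∎

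### D. Proof of Theorem 2

*Proof.* For *i)*, let $\kappa\ge1$ and set

$$T=\lceil W^{1/d}\rceil,\qquad n=T\big\lceil\kappa W^{(d-1)/d^2}\big\rceil.$$

Then $\kappa W^\gamma\le n\le4\kappa W^\gamma$. Suppose that the hypothesis of Lemma 3 holds. Together with Lemma 2, and since $d\ge2$, this gives

$$\tfrac14\kappa^dW^{2-1/d}-1\le\tfrac14n^d-1\le C_1(1+\log\kappa)\,W^{2-1/d},$$

where $C_1$ depends only on $d$ and $p$. For a sufficiently large constant $\kappa$, this is false for every $W\ge1$. So some $f\in\mathcal M_d$ has $L^1$ distance more than $c_0/n\ge c_0W^{-\gamma}/(4\kappa)$ from every element of $\mathcal N_p(W)$.

For *ii)*, let $C_2T^d$ bound the size in Lemma 4. If $W<2^dC_2$, the constant $f(0)$ has error at most $d$, which suffices for large $C$. Otherwise, let $T$ be the largest power of two with $C_2T^d\le W$, and let $B=\lceil T^{1-1/d}\rceil$. Then $M\ge T^{2-1/d}=\Omega(W^\gamma)$, and Corollary 2 gives the claim. ∎

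## V. Extension: Two Inputs and Bounded Depth

### A. Networks with Two Inputs

For $d=2$, the construction above is too large, because it uses a neuron for every pair of a family and a level. We avoid this by choosing families that follow the level curves of the target. The price is a logarithmic factor and an architecture that depends on the target.

**Theorem 3.** *Let $d=2$, $p\ge3$ and $1\le q\le\infty$. There are constants $c,C>0$ such that for all $W\ge2$,*

$$cW^{-3/4}\le E_q(W)\le CW^{-3/4}(\log W)^{3/2}.$$

*Proof.* The lower bound is Theorem 2 *i)*. For the upper bound, let $B\ge2$ be a power of two, $T=B^2$ and $M=B^3$. We compute any grid function $F$ on $[M]^2$ by a clip network of size $O(M^{4/3}\log^2M)$. The proof of Corollary 2 then gives error $O(1/M)$, and the claim follows by taking $B$ as large as $W$ allows.

*Families.* Cut $[M]^2$ into $T^2$ tiles of side $B$. Let $a_Q$ and $b_Q$ be the least and greatest points of tile $Q$. Split the integer interval $(F(a_Q),F(b_Q)]$ into $O(\log M)$ dyadic subintervals of $(0,2M]$. For each dyadic interval $I$, let $\mathcal Q_I$ be the set of tiles whose splitting uses $I$. Then

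$$F(a_Q)<\min I\quad\text{and}\quad\max I\le F(b_Q)\qquad\text{for }Q\in\mathcal Q_I.\tag{8}$$

By (8), no tile of $\mathcal Q_I$ is both strictly right of and strictly above another. So $\mathcal Q_I$ can be listed with nondecreasing column index and nonincreasing row index.

Cut this list into consecutive *runs*. A run starts at the first unused tile, and contains all later tiles in the row or column of that tile. By the ordering, each run lies in a single row or a single column. Moreover, the first tile of the next run is strictly right of and strictly below the first tile of the current run. Let $R_r$ be the bounding box of run $r$. Comparing with the first tiles of runs $r+1$ and $r+2$ shows that

$$R_{r'}\text{ is strictly right of and strictly below }R_r\text{ whenever }r'\ge r+2.\tag{9}$$

Divide the boxes $R_r$ into four families according to $r$ modulo 4, and anchor each box at its least point. Each family has two properties.

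*(a)* A point of $R_r$ dominates only its own anchor. This follows from (9).

*(b)* If $x$ dominates two anchors, then $F(x)\ge\max I$. Indeed, let the anchors belong to $R_r$ and $R_{r'}$ with $r'\ge r+4$, and take a tile $Q$ of run $r+2$. By (9), $Q$ is strictly below $R_r$ and strictly left of $R_{r'}$. So $x\ge b_Q$, and (8) applies.

*Network.* For $t\in I$, the set $\{y\in R_r:F(y)\ge t\}$ is nonempty by (8). It has at most $B$ minimal elements, because one side of $R_r$ has length $B$. List them in a block of length $B$, with repetitions if necessary. Apply Lemma 5 to each nonempty family, with $J=|I|$, $K=B$ and $R=M$, and call the outputs $z_t$, $t\in I$. Put

$$\tilde z_t\triangleq\sigma\Big(z_t+\sigma\Big(\sum_a\mathbb I[x\ge a]\Big)-1\Big),$$

where $a$ runs over the anchors of the family.

If $F(x)<t$, then $x$ dominates at most one anchor by *(b)*. Whether it dominates none or one, $\tilde z_t=0$. If $F(x)\ge t$ and $x$ lies in a box of the family, then $\tilde z_t=1$ by *(a)*.

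Next, set $Y_{2M+1}\triangleq0$ and, for $t=2M,\dots,1$,

$$Y_t\triangleq\sigma\Big(Y_{t+1}+\sum_{Q:\,F(a_Q)=t}\mathbb I[x\ge a_Q]\Big).$$

Thus $Y_t$ indicates that $x$ dominates some $a_Q$ with $F(a_Q)\ge t$. We claim that

$$\mathbb I[F(x)\ge t]=\sigma\Big(Y_t+\sum\tilde z_t\Big),\tag{10}$$

where the sum is over all families of all intervals $I\ni t$.

If $F(x)<t$, every term vanishes. If $F(x)\ge t$, let $Q$ be the tile containing $x$. Either $F(a_Q)\ge t$, and then $Y_t=1$, or $Q\in\mathcal Q_I$ for some $I\ni t$, and then some $\tilde z_t=1$. This proves (10). Summing (10) over $t$ gives $F$.

Finally, $\sum_I|\mathcal Q_I|=O(T^2\log M)$ and $\sum_I|I|=O(M\log M)$. So the size is $O(T^2\log M+MB\log^2M)=O(M^{4/3}\log^2M)$. ∎

### B. Networks of Bounded Depth

The parameter $B$ in Lemma 4 trades depth for accuracy at a fixed size.

**Corollary 3.** *Let $d\ge3$. There is a constant $C$ such that, for all $W\ge2$ and $L\ge C\log W$, clip networks with one architecture of size at most $W$ and depth at most $L$ approximate every $f\in\mathcal M_d$ with uniform error at most*

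$$C\big(W\min\{L,\,W^{1-1/d}\}\big)^{-1/d}.$$

*Proof.* Treat small $W$ and choose $T$ as in Section IV-D. Let $B$ be the largest integer allowed in Lemma 4 for which its depth bound is at most $L$. For large $C$, such a $B$ exists and satisfies $B^d=\Omega(\min\{L,T^{d-1}\})$. Apply Corollary 2. ∎

For comparison, a ReLU architecture of size $W$ and depth $L$, with weights of any sign, has pseudo-dimension $O(WL\log W)$ [11]. Approximating all the functions $f_\omega$ of Lemma 3 uniformly to within less than $1/(16n)$ forces this dimension to be at least $n^d$. The uniform error of such an architecture on $\mathcal M_d$ is therefore $\Omega((WL\log W)^{-1/d})$.

Thus, for $C\log W\le L\le W^{1-1/d}$, the sign constraint costs at most a factor $O((\log W)^{1/d})$ in the error. Beyond that depth, unconstrained networks continue to improve [7]. By Theorem 2 *i)*, monotone networks gain at most a constant factor.

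## VI. Conclusion

We have shown that the optimal approximation exponent of monotone networks on monotone Lipschitz functions is $(2d-1)/d^2$ for every $d\ge2$. The bounds match up to constants for $d\ge3$. We close with two limitations.

First, for $d=2$ our bounds on the error differ by a factor $(\log W)^{3/2}$. It arises from the dyadic splitting of the levels and from storing the corners of level curves in binary. We do not know whether it can be removed.

Second, the lower bound needs scalar, piecewise linear activations. A gate that takes the maximum of two monotone signals, as in [2], can switch many times along an increasing line, and a smooth activation has no finite set of states. Lemma 2 covers neither case.

## Appendix

### A. Proof of Lemma 1

*Proof.* If $U$ is empty, the constant sequence $B\mathbf 1$ works. Otherwise, $U$ contains the top point $\top\triangleq(B-1)\mathbf 1$. We project the lower faces of the grid onto $U$ along the diagonal.

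Let $\mathcal L\triangleq\{v\in[B]^e:\min_iv_i=0\}$. For $v\in\mathcal L$, let $h(v)$ be the least integer $r\ge0$ with $\min\{v+r\mathbf 1,\top\}\in U$, where the minimum is taken coordinate-wise. Define

$$\pi(v)\triangleq\min\{v+h(v)\mathbf 1,\top\}\in U.$$

Suppose that $\lVert v-v'\rVert_\infty\le1$. Then $v'+(h(v)+1)\mathbf 1\ge v+h(v)\mathbf 1$, so $h(v')\le h(v)+1$. By symmetry $|h(v)-h(v')|\le1$, and hence $\lVert\pi(v)-\pi(v')\rVert_\infty\le2$.

Next, let $u$ be a minimal element of $U$. Put $r=\min_iu_i$ and $v=u-r\mathbf 1\in\mathcal L$. Then $h(v)\le r$, so $\pi(v)\le u$. By minimality, $\pi(v)=u$.

The set $\mathcal L$ has at most $eB^{e-1}$ points. It is connected under unit steps, since decreasing a positive coordinate stays in $\mathcal L$. Traversing a spanning tree gives a closed walk from $0$ that visits all of $\mathcal L$ in at most $2eB^{e-1}-2$ steps. Its image under $\pi$ is a closed walk in $U$ from $\pi(0)$ that satisfies *ii)* and *iii)*.

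Finally, $\pi(0)$ lies on the diagonal, and every diagonal grid point above it lies in $U$. Prepend the diagonal path from $B\mathbf 1$ to $\pi(0)$, and append its reverse. This adds at most $2B$ steps and ensures *i)*. Repeating the last point brings the sequence to the stated length. ∎
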